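\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\alg}{\textup{\textsf{M-SafeUCB}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Monotone Safe Exploration with Gaussian Processes:\\
A Short Proof via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the safe exploration of an unknown function that lies in a
reproducing kernel Hilbert space and is monotone in one input. Losalka and
Scarlett proved that their algorithm \alg{} has small regret and
approximately recovers the whole safe set. Their analysis imports a
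kernelised confidence bound, which carries most of the difficulty, and a
bound on the sum of posterior standard deviations. We give a short,
self-contained proof of both guarantees, with explicit constants. It rests on
one observation: the standardised prediction errors of Gaussian process
regression are the coordinates of a single vector in an orthonormal system.
Bessel's inequality then reduces the problem to a scalar supermartingale, and
the same orthogonalisation bounds the posterior variances.
\end{abstract}

\section{Introduction}

In safe sequential optimisation \citep{sui2015}, a learner queries an unknown
function $f$ and must avoid inputs at which $f$ crosses a threshold $h$.
\citet{losalka2023} studied the case in which $f$ is non-decreasing in a
\emph{safety variable}, such as the dose of a drug. After $T$ rounds, their
algorithm \alg{} has regret of order $\gamma_T\sqrt T$ and knows the safe set
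to accuracy of order $\gamma_T/\sqrt T$, where $\gamma_T$ is the maximum
information gain.

Most of the work behind these guarantees lies in Theorem~2 of
\citet{chowdhury2017}, which is quoted together with Lemma~4 of the same
paper. Our aim is to simplify the entire argument, including these
ingredients. The resulting proof has three steps:
\begin{itemize}\itemsep0ex
\item[(i)] One Gram--Schmidt orthogonalisation bounds the prediction error at
all points, and also the sum of the posterior variances. This step is
deterministic.
\item[(ii)] The error bound contains one random sum, which does not depend on
the point. A convolution of two one-dimensional Gaussians controls it.
\item[(iii)] One two-sided inequality for the algorithm's candidate points
gives safety, the regret bound, and the accuracy of the estimated safe set.
\end{itemize}
Beyond elementary linear algebra and probability, we use only Bessel's
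inequality and the maximal inequality for non-negative supermartingales.

\paragraph{Related Work:}
\citet{losalka2024} recover the guarantees of \alg{} within a more general
framework, again taking the confidence bound as given. That bound has several
proofs based on the method of mixtures \citep{robbins1970,abbasi2011}.
\citet{chowdhury2017} mix over both Gaussian process paths and real
sequences. \citet{whitehouse2023} truncate to finite dimension and pass to a
limit. \citet{flynn2025} evaluate a multivariate Gaussian mixture, rearrange
the result into an operator ellipsoid, and obtain pointwise bounds by duality;
the radius in our Lemma~\ref{lem:conf} appears in their work. The shortest
earlier proof we know is that of \citet[Lemma~C.2]{maran2026}, who use
rank-one operator updates and one scalar Gaussian average per round. Our
step (ii) uses the same averaging device, in the likelihood-ratio form
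discussed by \citet{kirschner2025}.

Step (i) also draws on known ideas. Absorbing noise into an enlarged Hilbert
space is standard \citep[Section~3.4]{kanagawa2018}, as is viewing prediction
errors as Gram--Schmidt innovations \citep{kailath1968}. Our
inequality~\eqref{eq:error} is a sequential form of the bound of
\citet{golomb1959}. It could also be assembled from the noisy version of that
bound \citep{lahr2025} and an identity of \citet{zhdanov2013}, whereas we
obtain it directly. The variance bound \eqref{eq:var} is due, up to its
constant, to \citet{srinivas2012}, who also tracked a weighted norm of the
error from round to round. Step (iii) condenses the monotonicity argument of
\citet{losalka2023}.

\paragraph{Contributions:}
The algorithm, the rates and the confidence radius are known. We contribute
the following:
\begin{itemize}\itemsep0ex
\item We prove Theorems~1 and~2 of \citet{losalka2023} from first principles,
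with no covariance operator, no matrix inversion identity, and no separate
treatment of bias and noise.
\item We make explicit the condition on the regularisation parameter that
these theorems inherit from \citet{chowdhury2017}, and show that the safe-set
guarantee needs some such condition.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

The setting is that of \citet{losalka2023}. Actions are pairs $\bz=(s,\bx)$
in $\cD=[0,1]\times\mathcal{D_X}$, where $\mathcal{D_X}\subset\mathbb R^d$ is
compact and may be finite or infinite. In round $t$, the learner uses its past
observations to pick $\bz_t$, and receives $y_t=f(\bz_t)+\eta_t$. An action
$\bz$ is \emph{safe} if $f(\bz)\le h$.

\paragraph{Goal:}
The learner should play only safe actions, keep the regret
$R_T=\sum_{t=1}^T(h-f(\bz_t))$ small, and return a set $\hat L\subseteq\cD$
for which the loss
\[
l_h(\bz)=
\begin{cases}
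0 & \text{if $\bz\in\hat L$ and $\bz$ is safe},\\
\infty & \text{if $\bz\in\hat L$ and $\bz$ is unsafe},\\
\max\{0,\,h-f(\bz)\} & \text{if $\bz\notin\hat L$}
\end{cases}
\]
is small uniformly over $\cD$.

\paragraph{Assumptions:}
The function $f$ belongs to the reproducing kernel Hilbert space $\cH_k$ of a
kernel with $k(\bz,\bz)\le1$, and $\|f\|_k\le B$. Moreover:
\begin{enumerate}\itemsep0ex
\item $f(\cdot,\bx)$ is non-decreasing for each $\bx$;
\item $(0,\bx)$ is safe for each $\bx$;
\item some action is unsafe.
\end{enumerate}
With $\cF_{t-1}=\sigma(\bz_1,\eta_1,\dots,\bz_{t-1},\eta_{t-1},\bz_t)$, the
noise satisfies, for some $R\ge0$,
\begin{equation}\label{eq:noise}
\E\big[e^{\theta\eta_t}\mid\cF_{t-1}\big]\le e^{\theta^2R^2/2}
\qquad\text{for all }\theta\in\mathbb R,\ t\ge1.
\end{equation}

\section{The Algorithm}\label{sec:algo}

\paragraph{Gaussian Process Model:}
Fix $\lambda>0$. Write $K_t=[k(\bz_i,\bz_j)]_{i,j\le t}$,
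$k_t(\bz)=[k(\bz_i,\bz)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$. The
posterior mean and variance are
\begin{equation}\label{eq:post}
\begin{aligned}
\mu_t(\bz)&=k_t(\bz)^T(K_t+\lambda I)^{-1}\mathbf y_t,\\
\sigma_t^2(\bz)&=k(\bz,\bz)-k_t(\bz)^T(K_t+\lambda I)^{-1}k_t(\bz),
\end{aligned}
\end{equation}
with $\mu_0=0$ and $\sigma_0^2(\bz)=k(\bz,\bz)$. The maximum information gain
is the largest mutual information between a Gaussian process with kernel $k$
and $t$ observations of it in $\mathcal N(0,\lambda)$ noise:
\[
\gamma_t=\sup_{\bz_1,\dots,\bz_t\in\cD}\tfrac12\ln\det(I+K_t/\lambda),
\qquad\gamma_0=0.
\]
Given widths $\beta_t\ge0$, set $\UCB_{t-1}=\mu_{t-1}+\beta_t\sigma_{t-1}$.

\paragraph{Selection Rule:}
In round $t$, \alg{} skips every $\bx$ for which $\UCB_{t-1}(\cdot,\bx)<h$
throughout $[0,1]$. Every other $\bx$ supplies one \emph{candidate}
$(s,\bx)$. Here $s=0$ if $\UCB_{t-1}(\cdot,\bx)>h$ throughout $[0,1]$, and
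otherwise $s$ is the largest solution of $\UCB_{t-1}(s,\bx)=h$. Hence each
candidate satisfies
\begin{equation}\label{eq:cand}
\UCB_{t-1}(s,\bx)\ge h,\quad\text{with equality if }s>0.
\end{equation}
The action $\bz_t$ is a candidate that maximises $\sigma_{t-1}$. If there is
no candidate, the algorithm maximises $\sigma_{t-1}$ over the points
$(1,\bx)$ instead. As in the original analysis, these rules are taken to be
well defined (see Appendix~\ref{app:conv}).

\paragraph{Output:}
After $T$ rounds, the algorithm returns
\begin{equation}\label{eq:output}
\hat L_T=\big\{(s,\bx)\in\cD:\ s=0,\text{ or }\UCB_t(s',\bx)\le h
\text{ for some }s'\in[s,1]\text{ and }1\le t\le T\big\}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

All proofs are in Appendix~\ref{app:proofs}. Fix $\delta\in(0,1)$. We allow
any $\lambda>0$ and any non-decreasing widths with
\begin{equation}\label{eq:beta}
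\beta_t^2\ \ge\ B^2+\frac{2R^2}{\lambda}\big(\gamma_{t-1}+\ln(1/\delta)\big).
\end{equation}
The choice of \citet{losalka2023},
\begin{equation}\label{eq:betaLS}
\beta_t=B+R\sqrt{2\big(\gamma_{t-1}+1+\ln(1/\delta)\big)},
\end{equation}
qualifies for every $\lambda\ge1$. This includes $\lambda=1+2/T$, the value
prescribed in the theorem of \citet{chowdhury2017} from which
\eqref{eq:betaLS} is taken. Constants hidden by $O(\cdot)$ depend only on $R$
and an upper bound on $\lambda$.

The first lemma is deterministic. It is stated in terms of
\[
m_i=\mu_{i-1}(\bz_i)-f(\bz_i),\qquad
v_i=1+\frac{\sigma_{i-1}^2(\bz_i)}{\lambda},\qquad
X_i=\eta_i^2-\frac{(\eta_i-m_i)^2}{v_i}.
\]

\begin{lemma}\label{lem:bessel}
For any actions and noise values, any $t\ge0$ and any $\bz\in\cD$,
\begin{gather}
\big(f(\bz)-\mu_t(\bz)\big)^2\le
\Big(B^2+\frac1\lambda\sum_{i=1}^tX_i\Big)\sigma_t^2(\bz),\label{eq:error}\\
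\frac1{1+\lambda}\sum_{i=1}^t\sigma_{i-1}^2(\bz_i)
\le\sum_{i=1}^t\ln v_i\le2\gamma_t.\label{eq:var}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:conf}
Under \eqref{eq:beta}, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
|f(\bz)-\mu_{t-1}(\bz)|\le\beta_t\sigma_{t-1}(\bz)
\qquad\text{for all }t\ge1,\ \bz\in\cD.
\end{equation}
\end{lemma}

The next two results contain Theorems~1 and~2 of \citet{losalka2023}. Both
hold on the single event \eqref{eq:conf}.

\begin{theorem}\label{thm:regret}
In the setting of Section~\ref{sec:problem}, run \alg{} with non-decreasing
widths satisfying \eqref{eq:beta}. With probability at least $1-\delta$,
every action played is safe, and for all $T\ge1$,
\[
R_T\le\beta_T\sqrt{8(1+\lambda)\,T\gamma_T}.
\]
For $\lambda\ge1$ and the widths \eqref{eq:betaLS}, this is
$O\big(B\sqrt{T\gamma_T}+\sqrt{T\gamma_T(\gamma_T+\ln(1/\delta))}\big)$.
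\end{theorem}

\begin{theorem}\label{thm:boundary}
Under the same conditions, with probability at least $1-\delta$, for all
$T\ge2$ the loss of $\hat L_T$ satisfies
\[
\sup_{\bz\in\cD}l_h(\bz)\le\epsilon
:=\beta_T\sqrt{\frac{8(1+\lambda)\gamma_T}{T-1}}.
\]
For $\lambda\ge1$ and the widths \eqref{eq:betaLS}, we have
$\epsilon=O\big(B\sqrt{\gamma_T/T}
+\sqrt{(\gamma_T+\ln(1/\delta))\gamma_T/T}\big)$.
\end{theorem}

\paragraph{Comparison with Existing Proofs:}
The shortest earlier route that we know to these theorems combines the
original analysis with the concentration argument of \citet{maran2026}. That
argument introduces the operator
$V_t=\lambda I+\sum_{i\le t}k(\bz_i,\cdot)\otimes k(\bz_i,\cdot)$ and the
noise vector $\sum_{i\le t}\eta_ik(\bz_i,\cdot)$, and follows the
$V_t^{-1}$-norm of the latter through rank-one updates of an inverse and a
determinant. To pass from there to \eqref{eq:conf}, one must rewrite
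\eqref{eq:post} in terms of $V_t$, split $f-\mu_t$ into bias and noise, and
bound the two parts separately.

Lemma~\ref{lem:bessel} replaces all of these steps and starts directly from
\eqref{eq:post}. The function and the noise are components of one vector, so
there is nothing to split. The terms $X_i$ come out of Bessel's inequality
one per round, so no update formula is needed. Only the scalar Gaussian
average and the maximal inequality remain from the earlier concentration
argument.

\paragraph{Dependence on $\lambda$:}
For $\lambda<1$, replacing $R$ by $R/\sqrt\lambda$ in \eqref{eq:betaLS} gives
widths that satisfy \eqref{eq:beta}. Some change is necessary:
Appendix~\ref{app:lambda} shows that with \eqref{eq:betaLS} unchanged, the
safe-set guarantee is false for small $\lambda$.

\section{Conclusion}

The guarantees of \alg{} follow from one orthogonalisation, one scalar
supermartingale, and one comparison along the safety variable.
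Lemmas~\ref{lem:bessel} and~\ref{lem:conf} use neither monotonicity nor the
selection rule, so they also apply to other kernelised bandit algorithms. The
argument keeps the $\gamma_T\sqrt T$ rate, and does not address whether
$\sqrt{T\gamma_T}$ can be attained safely.

\appendix

\section{Proofs}\label{app:proofs}

We use two textbook facts. \emph{Bessel's inequality} states that
$\sum_i\langle F,u_i\rangle^2/\|u_i\|^2\le\|F\|^2$ for any vector $F$ and any
non-zero, pairwise orthogonal vectors $u_i$. The \emph{maximal inequality}
\citep{ville1939} states that a non-negative supermartingale with $M_0=1$
satisfies $\mathbb P\{\sup_tM_t\ge1/\delta\}\le\delta$.

\subsection{Proof of Lemma~\ref{lem:bessel} (Orthogonalisation)}

Work in the orthogonal sum $\cH_k\oplus\mathbb R^t$, with $e_1,\dots,e_t$ the
standard basis of $\mathbb R^t$. Put
\[
a_i=k(\bz_i,\cdot)+\sqrt\lambda\,e_i,\qquad
F=f+\frac1{\sqrt\lambda}\sum_{i=1}^t\eta_ie_i.
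\]
By the reproducing property, $\langle F,a_i\rangle=y_i$, and $a_1,\dots,a_j$
have Gram matrix $K_j+\lambda I$. For $0\le j\le t$, define
\[
p_j(\bz)=k(\bz,\cdot)-\sum_{i=1}^j\alpha_ia_i,
\qquad\text{where }(K_j+\lambda I)\alpha=k_j(\bz).
\]
The equation for $\alpha$ says precisely that $p_j(\bz)\perp a_1,\dots,a_j$.
Comparing with \eqref{eq:post}, we get
\begin{equation}\label{eq:p}
\|p_j(\bz)\|^2=\langle k(\bz,\cdot),p_j(\bz)\rangle=\sigma_j^2(\bz),
\qquad\langle F,p_j(\bz)\rangle=f(\bz)-\mu_j(\bz).
\end{equation}
The vector $b_i=p_{i-1}(\bz_i)+\sqrt\lambda\,e_i$ is orthogonal to
$a_1,\dots,a_{i-1}$ and differs from $a_i$ by a linear combination of them.
So $b_1,\dots,b_t$ are the Gram--Schmidt vectors of $a_1,\dots,a_t$. Since
$e_i\perp p_{i-1}(\bz_i)$, equation \eqref{eq:p} gives
\[
\|b_i\|^2=\lambda v_i,\qquad\langle F,b_i\rangle=\eta_i-m_i.
\]

If $p_t(\bz)=0$, both sides of \eqref{eq:error} vanish. Otherwise, apply
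Bessel's inequality to the orthogonal vectors $p_t(\bz),b_1,\dots,b_t$:
\[
\frac{(f(\bz)-\mu_t(\bz))^2}{\sigma_t^2(\bz)}
+\sum_{i=1}^t\frac{(\eta_i-m_i)^2}{\lambda v_i}
\ \le\ \|F\|^2\ \le\ B^2+\sum_{i=1}^t\frac{\eta_i^2}{\lambda}.
\]
This is \eqref{eq:error}.

Gram--Schmidt is a unit-triangular change of basis, so it preserves the Gram
determinant. Thus $\det(K_t+\lambda I)=\prod_{i\le t}\lambda v_i$, which gives
the second inequality in \eqref{eq:var}. The first follows from
$\sigma_{i-1}^2(\bz_i)\le k(\bz_i,\bz_i)\le1$ and
\[
\ln v_i\ \ge\ 1-\frac1{v_i}
\ =\ \frac{\sigma_{i-1}^2(\bz_i)}{\lambda+\sigma_{i-1}^2(\bz_i)}.
\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:conf} (Confidence Bound)}

By \eqref{eq:error} and \eqref{eq:beta}, it is enough to show that, with
probability at least $1-\delta$,
\begin{equation}\label{eq:sumX}
\sum_{i=1}^tX_i\le2R^2\big(\gamma_t+\ln(1/\delta)\big)
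\qquad\text{for all }t\ge0.
\end{equation}
If $R=0$, then $\eta_i=0$ almost surely and so $X_i\le0$. Assume that $R>0$.

Let $W\sim\mathcal N(m_i,R^2(v_i-1))$, and let $\E_W$ average over $W$ alone.
Adding an independent $\mathcal N(0,R^2)$ variable to $W$ gives the law
$\mathcal N(m_i,R^2v_i)$. Evaluating its density at $\eta_i$ in two ways, we
find
\[
v_i^{-1/2}\,e^{-(\eta_i-m_i)^2/(2R^2v_i)}=\E_W\,e^{-(\eta_i-W)^2/(2R^2)}.
\]
Multiplying by $e^{\eta_i^2/(2R^2)}$ gives
\[
D_i:=v_i^{-1/2}\,e^{X_i/(2R^2)}
=\E_W\exp\Big(\frac{W\eta_i}{R^2}-\frac{W^2}{2R^2}\Big).
\]
Both $m_i$ and $v_i$ are $\cF_{i-1}$-measurable. Hence Tonelli's theorem and
\eqref{eq:noise} with $\theta=W/R^2$ yield $\E[D_i\mid\cF_{i-1}]\le1$, so
$M_t=\prod_{i\le t}D_i$ is a non-negative supermartingale with $M_0=1$. By the
maximal inequality, with probability at least $1-\delta$,
\[
\ln M_t=\frac1{2R^2}\sum_{i=1}^tX_i-\frac12\sum_{i=1}^t\ln v_i
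\le\ln(1/\delta)\qquad\text{for all }t\ge0.
\]
Together with \eqref{eq:var}, this proves \eqref{eq:sumX}. \qed

\subsection{Proof of Theorem~\ref{thm:regret} (Safety and Regret)}

Assume \eqref{eq:conf}, and set $w_t=2\beta_t\sigma_{t-1}(\bz_t)$. By
\eqref{eq:var} and $\beta_t\le\beta_T$,
\begin{equation}\label{eq:w}
\sum_{t=1}^Tw_t^2\le8(1+\lambda)\beta_T^2\gamma_T.
\end{equation}
An unsafe action exists, and $\UCB_{t-1}\ge f>h$ there. So every round has a
candidate, and $\bz_t$ is one. Every candidate $\bz=(s,\bx)$ of round $t$
satisfies
\begin{equation}\label{eq:key}
0\le h-f(\bz)\le w_t.
\end{equation}
Indeed, by \eqref{eq:cand}, either $s=0$ or $f(\bz)\le\UCB_{t-1}(\bz)=h$,
which gives the lower bound. For the upper bound, \eqref{eq:cand},
\eqref{eq:conf} and the choice of $\bz_t$ give in turn
\[
h-f(\bz)\le\UCB_{t-1}(\bz)-f(\bz)\le2\beta_t\sigma_{t-1}(\bz)\le w_t.
\]
Taking $\bz=\bz_t$ in \eqref{eq:key} shows that $\bz_t$ is safe and that
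$R_T\le\sum_{t\le T}w_t\le(T\sum_{t\le T}w_t^2)^{1/2}$. Now apply
\eqref{eq:w}. \qed

\subsection{Proof of Theorem~\ref{thm:boundary} (Recovery of the Safe Set)}

Assume \eqref{eq:conf} again. If $(s,\bx)\in\hat L_T$, then either $s=0$, or
$f(s,\bx)\le f(s',\bx)\le\UCB_t(s',\bx)\le h$ for some $s'\ge s$ and some $t$.
In both cases the point is safe and its loss is zero.

Now let $(s,\bx)\notin\hat L_T$ and $2\le t\le T$. By \eqref{eq:output},
$\UCB_{t-1}(\cdot,\bx)>h$ on $[s,1]$. Hence $\bx$ supplies a candidate
$(s',\bx)$ in round $t$, and \eqref{eq:cand} forces $s'\le s$. By monotonicity
and \eqref{eq:key},
\[
h-f(s,\bx)\le h-f(s',\bx)\le w_t.
\]
Therefore $l_h(s,\bx)\le\min_{2\le t\le T}w_t$, which is at most $\epsilon$ by
\eqref{eq:w}. \qed

\section{Further Discussion}

Nothing in this section is needed for the proofs above.

\subsection{Discussion on Small $\lambda$}\label{app:lambda}

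The statements in \citet{losalka2023} leave $\lambda$ unspecified. The
following example shows that their safe-set guarantee cannot be read as
applying to every $\lambda>0$.

Let $\mathcal{D_X}$ be a single point, $k(s,s')=ss'$, $f(s)=s$, $h=1/2$,
$B=R=1$ and $\delta=1/3$. Use standard Gaussian noise and the widths
\eqref{eq:betaLS}. Since $\UCB_0(s)=\beta_1s$, the first action is
$s_1=1/(2\beta_1)<1/2$, which does not depend on $\lambda$. Since
$\gamma_1=\frac12\ln(1+1/\lambda)$, we have $\beta_2\sqrt\lambda\to0$ as
$\lambda\to0$, and so
\[
\UCB_1(1)=\frac{s_1y_1}{s_1^2+\lambda}
+\beta_2\sqrt{\frac{\lambda}{s_1^2+\lambda}}
\ \longrightarrow\ 1+\frac{\eta_1}{s_1}.
\]
The limit is strictly below $h$ whenever $\eta_1\le-1/4$, an event of
probability greater than $0.4$. By Fatou's lemma,
$\mathbb P\{\UCB_1(1)\le h\}>\delta$ for all sufficiently small $\lambda$.
When $\UCB_1(1)\le h$, the unsafe point $s=1$ belongs to $\hat L_T$ for every
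$T$, and its loss is infinite.

\subsection{Conventions}\label{app:conv}

\paragraph{Existence of the selected action:}
If $k$ is continuous, then so is $\UCB_{t-1}(\cdot,\bx)$, and the candidates
exist by the intermediate value theorem. When $\mathcal{D_X}$ is infinite, the
supremum of $\sigma_{t-1}$ over the candidates need not be attained. One may
then play any measurably chosen candidate that achieves half of it.
Theorem~\ref{thm:regret} is unaffected. The upper bound in \eqref{eq:key}
becomes $2w_t$ for the other candidates, so Theorem~\ref{thm:boundary} holds
with $2\epsilon$.

\paragraph{Repeated points:}
Our definition of $\gamma_t$ allows repeated actions, since the algorithm may
repeat them. For continuous $k$, the supremum over sets of $t$ distinct points
is the same, because a small perturbation of the $s$-coordinates separates any
repeats.

\paragraph{Indexing of the output:}
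The set \eqref{eq:output} is the one returned by Algorithm~1 of
\citet{losalka2023}, which uses $\UCB_1,\dots,\UCB_T$. Their appendix works
with $\UCB_0,\dots,\UCB_{T-1}$ instead. Our proof covers both versions: all of
these bounds are valid on \eqref{eq:conf}, and the accuracy estimate uses only
$\UCB_1,\dots,\UCB_{T-1}$.

\end{document}
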